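\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Stability Proof for Dynamic Hierarchical Birkhoff--von Neumann Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All-to-all traffic in a GPU cluster can be served in frames of adaptive length, by balancing each backlog inside the servers and then decomposing it hierarchically into matchings. Wu, Chang, Lee, and Chao showed that this scheduler, started empty, is stable under independent Poisson arrivals when every server-level load is below one. Their proof tracks the logarithmic moment generating function of the frame length at a parameter defined by a transcendental equation.

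We give a shorter proof under the same assumptions. The $p$-th factorial moment of a Poisson variable is the $p$-th power of its mean, and this identity leads directly to a linear recursive bound on the $L^p$ norm of the frame length. The coefficient is the $\ell^p$ norm of the load vector, which is below one for large $p$. Hence the mean frame length and all higher moments are bounded uniformly over the frames, and so is an exponential moment. The proof also accounts for a rounding loss that the original analysis omits.
\end{abstract}

\begin{IEEEkeywords}
All-to-all communication, dynamic frame sizing, factorial moments, stability.
\end{IEEEkeywords}

\section{Introduction}

In a GPU cluster, data moves much faster inside a server than between servers. One overloaded network interface card (NIC) can therefore delay an entire all-to-all exchange while the other NICs of its server are idle. Schedulers such as FAST \cite{fast} use the fast local links to spread the load before it enters the slow network.

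Wu, Chang, Lee, and Chao \cite{wu} turned this idea into an online scheduler. It combines intra-server balancing, a hierarchical Birkhoff--von Neumann (BvN) decomposition, and dynamic frame sizing (DFS) \cite{dfs}, in which each frame clears the packets that arrived in the preceding one. Their main theorem \cite[Theorem~6]{wu} states that, under Poisson arrivals with server-level loads below one, the length $T_f$ of every frame has finite mean. Their proof gives more: the mean and an exponential moment are bounded uniformly in $f$. This uniformity is what makes the result a stability guarantee, and we prove it as well.

The proof in \cite{wu} bounds $T_{f+1}$ in terms of the largest of the server-level arrival counts, and then passes to moment generating functions (MGFs). The resulting inequality compares the MGF of $T_{f+1}$ at one parameter with that of $T_f$ at another. To close the recursion, the parameter is fixed by a transcendental equation, logarithms are taken, and convexity of the log-MGF is used to bring the two parameters back together.

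We keep the reduction to server-level counts and the plan of a contraction from frame to frame, but use factorial moments. For a Poisson count over $T_f$ slots, the $p$-th factorial moment is a constant multiple of $T_f^p$. The same norm then appears on both sides, and we obtain at once
\[
\|T_{f+1}\|_p\le b_p+\gamma_p\|T_f\|_p,
\]
where $b_p$ is a constant and $\gamma_p$ is the $\ell^p$ norm of the load vector. No generating function, implicit parameter, or conversion between parameters is needed.

The ingredients are classical. Bounding a maximum load by counting $p$-tuples of colliding items is standard for balls in bins; Schulte-Geers and Waggoner \cite{bins} express such bounds through the $\ell^p$ norm of the bin probabilities. Sharper estimates of Poisson moments than ours are given by Ahle \cite{ahle}. For branching processes, M\'ori and Rokob \cite{mori} iterate an inequality between $L^p$ norms, and Kevei and Wiandt \cite{kevei} combine Minkowski's inequality with a moment contraction obtained from the law of large numbers. For switches, batching with preset frame lengths has been studied extensively \cite{neely,liang,shah,ameen}, but those policies differ from DFS.

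This paper makes two contributions.
\begin{enumerate}
\item We prove the stability theorem of \cite{wu}, under its original assumptions, from one Poisson identity and the triangle inequality. The argument bounds every moment uniformly over the frames.
\item We base the proof on a frame-length inequality that holds for the balancing algorithm as specified. The equality used in \cite{wu} can fail because each server pair is rounded separately.
\end{enumerate}
No result of \cite{wu} is assumed. Beyond elementary probability, we use only K\H{o}nig's edge-coloring theorem, which is also used there to construct the schedule.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:hier} and~\ref{sec:bal} briefly verify the two deterministic constructions of \cite{wu}. Section~\ref{sec:dfs} contains the stability proof, and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

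\subsection{Two-Tier Fabric}

The model is that of \cite{wu}. A cluster has $n$ servers with $m$ GPUs each, and $(i,\ell)$ denotes GPU $\ell$ of server $i$. Every GPU has its own NIC on an $mn\times mn$ crossbar. In one time slot, each NIC can send one packet and receive one packet. A slot thus serves a \emph{subpermutation matrix}, that is, a $0$--$1$ matrix with no two ones in the same row or column. Moving a packet between GPUs of one server uses no crossbar time.

\subsection{Server-Level Loads}

We call a row or a column of a matrix a \emph{line}, and index the $2n$ lines of an $n\times n$ matrix by $v$. Let $\lambda_{(i,\ell),(j,k)}$ be the arrival rate of packets from GPU $(i,\ell)$ to GPU $(j,k)$, and put
\[
\lambda_{i,j}\triangleq\frac1m\sum_{\ell=1}^m\sum_{k=1}^m\lambda_{(i,\ell),(j,k)}.
\]
(If local traffic bypasses the crossbar, set the rates with $i=j$ to zero.) Let $\rho_v$ be the sum of line $v$ of $[\lambda_{i,j}]$. It is the outgoing or incoming load per NIC of one server. The load assumption of \cite{wu} is
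\begin{equation}
\rho\triangleq\max_v\rho_v<1.
\label{eq:load}
\end{equation}

\section{Hierarchical Decomposition}
\label{sec:hier}

We recall the following classical theorem.

\begin{proposition}[K\H{o}nig \cite{konig}]
\label{prop:konig}
The edges of a finite bipartite multigraph whose degrees are at most an integer $\Delta$ can be partitioned into $\Delta$ matchings, some possibly empty.
\end{proposition}

Two applications give the decomposition of \cite[Theorem~4]{wu}. The construction is theirs, phrased in terms of graphs.

\begin{lemma}
\label{lem:hier}
Let $\mathbf X$ be a nonnegative integer matrix made of $n\times n$ blocks $\mathbf X_{i,j}$ of size $m\times m$. Suppose that the line sums of $\mathbf X_{i,j}$ are at most an integer $\Delta_{i,j}$, and let $\Delta$ be the largest line sum of $[\Delta_{i,j}]$. Then $\mathbf X$ is a sum of $\Delta$ subpermutation matrices.
\end{lemma}

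\begin{IEEEproof}
Read the entries of $\mathbf X_{i,j}$ as edge multiplicities. Proposition~\ref{prop:konig} splits this block into $\Delta_{i,j}$ subpermutation matrices. Now regard each such piece as an edge from block row $i$ to block column $j$, and split this second multigraph into $\Delta$ matchings. The pieces in a matching occupy distinct block rows and distinct block columns, so together they form one subpermutation matrix.
\end{IEEEproof}

\section{Intra-Server Balancing}
\label{sec:bal}

The balancing algorithm of \cite{wu} treats each $m\times m$ block separately. For a block with $W$ packets, let $B\triangleq\lceil W/m\rceil$. As long as some row sum exceeds $B$, the first phase moves a packet from that row, within its column, to a row whose sum is below $B$. The second phase does the same with rows and columns exchanged.

A receiving line always exists because $W\le mB$. Each move lowers the total excess over $B$ by one, so both phases stop. The second phase does not change row sums. Hence the final block has all line sums at most $\lceil W/m\rceil$.

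\section{Dynamic Hierarchical Decomposition}
\label{sec:dfs}

\subsection{Frame-Based Operation}

Frame $f$ consists of slots $\tau_f+1,\ldots,\tau_f+T_f$, where $\tau_f\triangleq\sum_{r<f}T_r$. The system starts empty, and $T_1=1$. Packets arriving in frame $f$ are held until it ends. They are then balanced, and frame $f+1$ lasts as long as it takes to clear them, or one slot if there are none. The scheduler does not see future arrivals.

Let $W_{i,j}(f)$ count the packets from server $i$ to server $j$ that arrive in frame $f$, and let $Z_v(f)$ be the sum of line $v$ of $[W_{i,j}(f)]$. After balancing, Lemma~\ref{lem:hier} applies with $\Delta_{i,j}=\lceil W_{i,j}(f)/m\rceil$. A line has $n$ entries, and rounding adds less than one to each. Therefore
\begin{equation}
T_{f+1}\le c+\frac1m\max_v Z_v(f),\qquad f\ge1,
\label{eq:frame}
\end{equation}
with $c=n$. This holds whether the clearance time means the length of the hierarchical schedule or the minimum over all schedules of the balanced backlog. Below, $c\ge1$ may be any constant for which \eqref{eq:frame} holds.

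\subsection{Stability Analysis}

We make the same assumption on the arrivals as \cite{wu}.

\smallskip
\noindent\textbf{(A1)} The number of packets from $(i,\ell)$ to $(j,k)$ arriving in a slot is Poisson with mean $\lambda_{(i,\ell),(j,k)}$. These numbers are independent over all GPU pairs and all slots.
\smallskip

The event $\{\tau_f=s,\,T_f=t\}$ is decided by the end of slot $s$, so it is independent of later arrivals. Thus (A1) implies that
\begin{equation}
\text{given $T_f$,}\qquad Z_v(f)\sim\mathrm{Pois}(m\rho_vT_f).
\label{eq:cond}
\end{equation}
We will not need any independence between different lines.

Write $x_+\triangleq\max\{x,0\}$. For an integer $p\ge1$, let $\|X\|_p\triangleq(\E[|X|^p])^{1/p}$ and
\[
b_p\triangleq c+\frac{p-1}{m},\qquad
\gamma_p\triangleq\Big(\sum_v\rho_v^p\Big)^{1/p}.
\]

\begin{theorem}
\label{thm:main}
Under (A1) and \eqref{eq:load}, the DFS algorithm with intra-server balancing satisfies $\sup_f\E[T_f]<\infty$. More precisely, $\gamma_p<1$ for all large integers $p$, and whenever $\gamma_p<1$,
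\begin{equation}
\E[T_f]\le\|T_f\|_p\le\frac{b_p}{1-\gamma_p}\qquad\text{for all }f\ge1.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1: A Poisson identity.}
For every integer $z\ge0$, we have $(z-p+1)_+^p\le z(z-1)\cdots(z-p+1)$; both sides vanish if $z<p$. Hence, for $Z\sim\mathrm{Pois}(\mu)$,
\begin{equation}
\E\big[(Z-p+1)_+^p\big]\le\sum_{z\ge p}\frac{e^{-\mu}\mu^z}{(z-p)!}=\mu^p.
\label{eq:poisson}
\end{equation}

\noindent\textbf{Step 2: A linear recursion.}
By \eqref{eq:frame},
\[
T_{f+1}\le b_p+Y,\qquad Y\triangleq\frac1m\max_v\,(Z_v(f)-p+1)_+.
\]
Bounding the maximum in $Y^p$ by a sum and using \eqref{eq:cond} and \eqref{eq:poisson}, we get
\[
\E[Y^p\mid T_f]\le\sum_v(\rho_vT_f)^p=(\gamma_pT_f)^p.
\]
Thus $\|Y\|_p\le\gamma_p\|T_f\|_p$, and the triangle inequality gives
\begin{equation}
\|T_{f+1}\|_p\le b_p+\gamma_p\|T_f\|_p.
\label{eq:rec}
\end{equation}
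Since $\gamma_p\le(2n)^{1/p}\rho$ and $\rho<1$, we have $\gamma_p<1$ for all large $p$. As $T_1=1\le b_p$, induction on $f$ in \eqref{eq:rec} proves \eqref{eq:main}.
\end{IEEEproof}

\subsection{Consequences and Comparison}

The stability proof is now complete. An explicit bound on the mean and an exponential moment can both be read off \eqref{eq:main}.

\begin{corollary}
\label{cor:explicit}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
\sup_f\E[T_f]\le\frac{2c}{1-\rho}+\frac{4\log(2n)}{m(1-\rho)^2},
\label{eq:mean}
\end{equation}
and $\sup_f\E[e^{\theta T_f}]<\infty$ for $0<\theta<m(1-\rho)/e$.
\end{corollary}

\begin{IEEEproof}
Put $\varepsilon\triangleq1-\rho$. For $p=\lceil2\log(2n)/\varepsilon\rceil$,
\[
\gamma_p\le(1-\varepsilon)e^{\varepsilon/2}\le\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\frac\varepsilon2,
\]
so \eqref{eq:main} gives \eqref{eq:mean}.

Next, $M_p\triangleq\sup_f\|T_f\|_p$ is finite for all large $p$, and hence for every $p$. Since $\gamma_p\to\rho$, \eqref{eq:main} gives $\limsup_p M_p/p\le1/(m\varepsilon)$. Expanding the exponential and using $p!\ge(p/e)^p$, we find
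\[
\sup_f\E[e^{\theta T_f}]\le1+\sum_{p\ge1}\Big(\frac{e\theta M_p}{p}\Big)^p.
\]
By the root test, the series converges when $e\theta<m\varepsilon$.
\end{IEEEproof}

\begin{remark}[Uniformity]
The conclusion stated in \cite[Theorem~6]{wu} is that $\E[T_f]<\infty$ for each $f$. This already follows from \eqref{eq:rec} with $p=1$, at any load. Condition \eqref{eq:load} enters only to make the bound independent of $f$.
\end{remark}

\begin{remark}[Rounding]
The proof in \cite{wu} starts from the equality $T_{f+1}=\max_v\lceil Z_v(f)/m\rceil$, which blockwise balancing does not guarantee. Take $m=2$ and $n=3$, and let the backlog consist of two packets at GPU $(1,1)$, one for server $2$ and one for server $3$. Every block is already balanced, so nothing moves and two slots are needed. The equality would give one slot. The argument of \cite{wu} also works with \eqref{eq:frame} in its place. Conversely, any variant of the scheduler that attains the equality on nonempty backlogs is covered by our proof with $c=1$.
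\end{remark}

\begin{remark}[Constants]
For $c=1$, the calculation in \cite{wu} bounds the mean by $2(1+\log(2n)/\theta^*)/(1-\rho)$ and bounds the exponential moment at $\theta^*$, where $\theta^*\sim m(1-\rho)$ as $\rho\uparrow1$. In this limit, Corollary~\ref{cor:explicit} has the same orders but weaker constants: it loses a factor of $2$ in the second term of \eqref{eq:mean} and a factor of $e$ in the exponent. These constants are not part of the statement of \cite[Theorem~6]{wu}.
\end{remark}

\section{Conclusion}
\label{sec:concl}

Under independent Poisson arrivals with server-level loads below one, the stability of the dynamic hierarchical BvN scheduler follows from the single recursion \eqref{eq:rec}. The scheduler enters only through the frame bound \eqref{eq:frame}, and the Poisson law only through the factorial moment in \eqref{eq:poisson}. It would be useful to find an equally direct replacement for \eqref{eq:poisson} when arrivals are correlated in time.

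\end{document}
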